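\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\let\set\mathbb
\def\<#1>{\langle#1\rangle}
\def\GL{\operatorname{GL}}
\def\SL{\operatorname{SL}}
\def\col{\operatorname{col}}
\def\row{\operatorname{row}}

\begin{document}

\begin{frontmatter}

\title{Further ways to multiply $3\times3$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heule, Kauers, and Seidl found more than $13\,000$ inequivalent schemes with coefficients in $\{-1,0,1\}$ that multiply two $3\times3$-matrices with 23 multiplications. They also showed that the variety of all schemes with 23 multiplications has dimension at least~17. We improve both results, with proofs that can be checked by hand. Over every field of characteristic different from~2, there are more than $200\,000$ inequivalent schemes with coefficients in $\{-1,0,1\}$. Over every algebraically closed field, the variety has dimension at least~86. The second bound comes from a family with 16 parameters that remain independent modulo rescaling and all symmetries of matrix multiplication. In this sense, the 17-parameter family printed by Heule et al.\ has at most 13 parameters.
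\end{abstract}

\end{frontmatter}

\section{Introduction}

Computing the product of two $3\times3$-matrices from the definition takes 27 multiplications. A few years after \cite{strassen} had saved one multiplication for $2\times2$-matrices, \cite{laderman} saved four for $3\times3$-matrices. His count of 23 has not been lowered since, and according to \cite{tomar} it is optimal over~$\set F_2$. While Strassen's scheme is unique up to symmetry \citep{degroote}, Laderman's is far from it. This leads to two questions: how many schemes with 23 multiplications are there, and how large are the continuous families they form?

Over infinite fields, the first question calls for a restriction on the coefficients, since \cite{jm} already gave infinitely many inequivalent schemes. The usual restriction is to \emph{ternary} schemes, which have coefficients in $\{-1,0,1\}$ and are correct over~$\set Z$, hence over every ring. Using SAT solvers, \cite{hks} found more than $13\,000$ of them, a collection that later grew to $17\,376$. \cite{km} reached $64\,061$ schemes over~$\set F_2$ by walks in a flip graph. The largest collection we know of is due to \cite{perminov}. It has $62\,029$ inequivalent schemes with rational coefficients, $21\,585$ of them ternary, and together with the schemes of Heule et al.\ it gives $78\,634$ inequivalent schemes.

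For the second question, \cite{hks} constructed families with 17 parameters. They concluded that the solution set of the Brent equations has dimension at least~17, and asked for its true dimension. \cite{lbz} showed that rescalings and symmetries alone contribute 70 dimensions, under a hypothesis that makes the stabilizer finite. They also computed upper bounds between 76 and 95 for the local dimensions at the schemes of Heule et al. These numerical investigations were continued by \cite{lzk}, and further parameterizations were found by \cite{vvb} and \cite{lwh}.

The numbers 17 and 70 must not be added. We show in the appendix that four of the 17 parameters in the family printed by Heule et al.\ merely move scalars between the factors of a summand. That family therefore has at most 13 parameters modulo equivalence, and it accounts for a dimension of at most~83. (We have not examined the additional families on their website.) We are not aware of an earlier proof of a larger lower bound. Our results are as follows.

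\begin{theorem}\label{thm:main}
Consider schemes that multiply $3\times3$-matrices with 23 multiplications.
\begin{enumerate}
\item Over every field of characteristic different from~$2$, there are at least $201\,474$ pairwise inequivalent ternary schemes.
\item Over $\set F_q$, there are at least $(\frac1{48}+o(1))\,q^{16}$ pairwise inequivalent schemes as $q\to\infty$. Over $\set F_3$, there are at least $1\,837\,080$.
\item There is a scheme with coefficients in $\set Z[\lambda^{\pm1},\mu^{\pm1},t_1,\dots,t_{14}]$ with the following property. For every algebraically closed field~$K$, there is a dense open set $\Omega\subseteq(K^\times)^2\times K^{14}$ such that only finitely many points of $\Omega$ give schemes in any one equivalence class.
\item Over every algebraically closed field, the solution set of the Brent equations has dimension at least~$86$.
\end{enumerate}
\end{theorem}

Our starting point is one of the schemes of Heule et al. In Section~\ref{sec:deforming}, we introduce two parameters into it by rescaling an embedded copy of Strassen's scheme. In Section~\ref{sec:exchanging}, we find three groups of summands that can be rewritten independently of each other, with 8, 3, and 3 degrees of freedom. The main step is Section~\ref{sec:apart}, where we show that four of the summands rule out almost all equivalences among the resulting schemes. Pairwise equivalence tests thus become unnecessary, and it remains to count schemes (Sect.~\ref{sec:counting}) and parameters (Sect.~\ref{sec:parameters}).

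\section{The Brent Equations}\label{sec:brent}

Let $K$ be a field. We write $a_{ij}$, $b_{ij}$, $c_{ij}$ for the matrix units in three copies of $K^{3\times3}$. A \emph{scheme} is a collection of 23 summands $A_\iota\otimes B_\iota\otimes C_\iota$ with
\begin{equation}\label{eq:brent}
 \sum_{\iota=1}^{23}A_\iota\otimes B_\iota\otimes C_\iota=\sum_{i,j,k=1}^3a_{ij}\otimes b_{jk}\otimes c_{ki}.
\end{equation}
Comparing coefficients gives the 729 equations of \cite{brent} for the 621 entries of the matrices $A_\iota,B_\iota,C_\iota$. We denote their solution set by $\mathcal V\subseteq K^{621}$. A point of $\mathcal V$ carries more information than a scheme: it fixes an order of the summands, and it distinguishes $(A,B,C)$ from its \emph{rescalings} $(sA,tB,(st)^{-1}C)$.

The right hand side of \eqref{eq:brent} is invariant under the maps
\[
 A\otimes B\otimes C\mapsto UAV^{-1}\otimes VBW^{-1}\otimes WCU^{-1}\qquad(U,V,W\in\GL_3(K)),
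\]
and under the group $S_3$ generated by
\[
 A\otimes B\otimes C\mapsto B\otimes C\otimes A\quad\text{and}\quad A\otimes B\otimes C\mapsto B^\top\otimes A^\top\otimes C^\top.
\]
Together they form de~Groote's group $G=\GL_3(K)^3\rtimes S_3$. We call the image of $g\in G$ in $S_3$ the \emph{permutation part} of~$g$. As in \cite{hks}, two schemes are \emph{equivalent} if an element of $G$ maps the summands of one to the summands of the other, in some order. Triples of scalar matrices fix every summand.

\section{Deforming a Known Scheme}\label{sec:deforming}

Let $\lambda,\mu\in K^\times$, and define 23 summands by the following table.
\[
\begin{array}{r|l|l|l}
\iota&A_\iota&B_\iota&C_\iota\\\hline
1&\lambda^{-1}a_{13}+\mu^{-1}a_{31}&b_{12}-\lambda b_{31}&-c_{11}+\mu c_{23}+\mu c_{33}\\
2&a_{12}+a_{21}&b_{11}+b_{12}+b_{21}&c_{11}-c_{21}+c_{22}\\
3&a_{12}+a_{22}-a_{23}&b_{23}-b_{32}+b_{33}&c_{22}+c_{31}\\
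4&a_{23}-a_{32}&b_{23}+b_{31}+b_{33}&c_{12}+c_{13}-c_{23}-c_{33}\\\hline
5&a_{11}+a_{21}-\lambda^{-1}a_{13}&b_{12}&-c_{11}+c_{21}+c_{31}\\
6&a_{11}-a_{12}+\mu^{-1}a_{31}&b_{11}+b_{12}&c_{11}\\
7&\mu a_{13}-a_{32}+a_{33}&b_{31}+b_{32}&c_{23}+c_{33}\\
8&a_{23}+\lambda a_{31}-a_{33}&b_{31}&-c_{13}+c_{23}+c_{33}\\
9&\lambda^{-1}a_{13}&b_{12}+\lambda b_{32}&c_{21}+c_{31}-\mu c_{23}-\mu c_{33}\\
10&\mu^{-1}a_{31}&b_{11}+\lambda b_{31}&\mu c_{13}-c_{11}\\
11&a_{12}&b_{11}+b_{12}+b_{21}+b_{22}&c_{21}-c_{22}\\
12&a_{22}-a_{21}-a_{32}&b_{21}&c_{12}\\
13&a_{23}&b_{23}+b_{33}&-c_{12}-c_{13}+c_{22}+c_{23}+c_{32}+c_{33}\\\hline
14&a_{11}+a_{21}&b_{13}-b_{12}&c_{31}\\
15&a_{13}+a_{23}-a_{12}-a_{22}&b_{33}-b_{32}&c_{31}\\
16&a_{31}&b_{13}-b_{12}&c_{33}\\
17&a_{33}-a_{32}&b_{33}-b_{32}&c_{33}\\\hline
18&a_{21}&-b_{13}&c_{31}-c_{32}\\
19&a_{23}-a_{22}&b_{23}&c_{31}-c_{32}\\
20&a_{21}&b_{11}+b_{21}&-c_{11}+c_{12}+c_{21}-c_{22}\\\hline
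21&a_{32}&b_{22}-b_{23}+b_{32}-b_{33}&c_{23}\\
22&a_{12}+a_{22}&b_{22}-b_{23}+b_{32}-b_{33}&c_{22}\\
23&a_{32}&b_{21}+b_{23}+b_{31}+b_{33}&c_{12}+c_{13}
\end{array}
\]

The case $\lambda=\mu=1$ is not new. It is obtained from the family in the appendix of \cite{hks} by setting all parameters to zero, and replacing $a_{i3}$ by $a_{i3}-a_{i2}$ and $b_{2k}$ by $b_{2k}+b_{3k}$. To find $\lambda$ and $\mu$, we viewed this scheme as being assembled from overlapping copies of Strassen's scheme, as \cite{sedoglavic} did for Laderman's. One copy occupies the summands 1 and 5--10, and we rescaled it by diagonal matrices while leaving the rest in place. The following proof does not depend on this interpretation.

\begin{proposition}\label{prop:base}
The summands in the table satisfy \eqref{eq:brent} over $\set Z[\lambda^{\pm1},\mu^{\pm1}]$.
\end{proposition}

\begin{proof}
Put $M_\iota=B_\iota\otimes C_\iota$, and omit the sign $\otimes$ between $b$'s and $c$'s. Expanding gives
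\begin{alignat*}2
R_1&:=M_5+M_{14}&&=b_{12}(c_{21}-c_{11})+b_{13}c_{31},\\
R_2&:=M_2+M_{11}-M_6&&=b_{21}c_{11}+b_{22}(c_{21}-c_{22}),\\
R_3&:=M_2+M_{20}-M_{12}&&=b_{11}c_{12}+b_{12}(c_{11}-c_{21}+c_{22}),\\
R_4&:=M_3-M_{15}&&=(b_{23}-b_{32}+b_{33})c_{22}+b_{23}c_{31},\\
R_5&:=M_4+M_8+M_{13}&&=b_{31}c_{12}+(b_{23}+b_{33})(c_{22}+c_{32}),\\
R_6&:=M_{23}-M_4-M_7-M_{12}&&=b_{21}c_{13}+(b_{23}-b_{32}+b_{33})(c_{23}+c_{33}),\\
R_7&:=\lambda^{-1}(M_1-M_5+M_9)+\mu M_7&&=b_{31}c_{11}+b_{32}(c_{21}+c_{31}),\\
R_8&:=\mu^{-1}(M_1+M_6+M_{10})+\lambda M_8&&=b_{11}c_{13}+b_{12}(c_{23}+c_{33}),\\
R_9&:=M_7-M_8&&=b_{31}c_{13}+b_{32}(c_{23}+c_{33}).
\end{alignat*}
By the first column of the table, the coefficient of $a_{ij}$ in $\sum_\iota A_\iota\otimes M_\iota$ is the entry in position $(i,j)$ of
\[
\begin{pmatrix}
R_1+M_6&R_2+R_4+M_{22}&R_7+M_{15}\\
R_1+R_3+M_{18}&R_4+M_{22}+M_{12}-M_{19}&R_5-R_4+M_{19}\\
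R_8+M_{16}&R_6+M_{21}-M_{17}&R_9+M_{17}
\end{pmatrix}.
\]
Inserting the expressions above turns this entry into $\sum_kb_{jk}c_{ki}$, as required.
\end{proof}

\section{Exchanging Summands}\label{sec:exchanging}

Suppose that $n$ summands are written as $Z_r\otimes P_r$, where each $Z_r$ belongs to one of the three matrix spaces and each $P_r$ to the tensor product of the other two. Suppose that both the $Z_r$ and the $P_r$ are linearly independent, and let $L$ be the span of the~$P_r$. A \emph{point} of $L$ is a nonzero tensor in $L$ of the form $X\otimes Y$, taken up to scalar multiples. If $Q_1,\dots,Q_n$ is a basis of $L$ consisting of points, and $P_r=\sum_s\nu_{rs}Q_s$, then
\begin{equation}\label{eq:exchange}
 \sum_{r=1}^nZ_r\otimes P_r=\sum_{s=1}^n\Bigl(\sum_{r=1}^n\nu_{rs}Z_r\Bigr)\otimes Q_s.
\end{equation}
The right hand side again has $n$ nonzero summands, and they do not change when a $Q_s$ is multiplied by a scalar.

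This principle is well known. Its use for two summands with a common factor underlies the flips of \cite{km}, and it is closely related to the linear systems solved by \cite{jm} and \cite{hks}. What matters here is that the table contains three disjoint groups of summands for which $L$ has many points.

\emph{Group 0} consists of the summands 14--17, with $Z_r=A_{13+r}$. Its space is
\[
 L_0=\<B_{14},B_{15}>\otimes\<C_{14},C_{16}>,
\]
which we identify with $K^2\otimes K^2$ by means of the indicated bases. The $P_r$ are then the four tensors $e_i\otimes e_j$. Every $u\otimes v$ with $u,v\neq0$ is a point, so the points form a surface $\set P^1\times\set P^1$.

\emph{Group 1} consists of the summands 18--20, with $Z_r=B_{17+r}$. Its space $L_1$ is spanned by
\[
 P_1=A_{18}\otimes C_{18},\qquad P_2=A_{19}\otimes C_{18},\qquad P_3=A_{18}\otimes C_{20}.
\]

\emph{Group 2} consists of the summands 21--23, with $Z_r=C_{20+r}$. Its space $L_2$ is spanned by
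\[
 P_1=A_{21}\otimes B_{21},\qquad P_2=A_{22}\otimes B_{21},\qquad P_3=A_{21}\otimes B_{23}.
\]

In both $L_1$ and $L_2$, a nonzero combination $s_1P_1+s_2P_2+s_3P_3$ is a point if and only if $s_2s_3=0$. The points therefore form two projective lines $\<P_1,P_2>$ and $\<P_1,P_3>$, which meet in~$P_1$.

A \emph{choice} is a tuple $\chi=(\lambda,\mu,\mathcal B_0,\mathcal B_1,\mathcal B_2)$, where $\lambda,\mu\in K^\times$ and $\mathcal B_i$ is an unordered set of points that forms a basis of~$L_i$. Applying \eqref{eq:exchange} to each of the three groups gives a scheme $S(\chi)$, which is correct by Proposition~\ref{prop:base}.

\begin{lemma}\label{lem:recover}
In every scheme $S(\chi)$, the summands $1$--$4$ are the only ones without a factor of rank one. Moreover, different choices give different collections of summands.
\end{lemma}

\begin{proof}
All factors of the summands 1--4 have rank two, and $B_5,\dots,B_{13}$ have rank one. After the exchange, the third factors in group~0 still have only one nonzero row. The first factors in group~1 have only one nonzero row, and the first factors in group~2 have only one nonzero column. This proves the first claim.

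Now suppose that the collection $S(\chi)$ is given. The first claim identifies the summands 1--4. Among them, summand~1 is the only one whose first factor has a nonzero entry in position $(1,3)$. Its other two factors determine $\lambda$ and~$\mu$, and hence the summands 1--13. The third factor of each remaining summand lies in
\[
 \<c_{31},c_{33}>,\qquad\<C_{18},C_{20}>,\qquad\text{or}\qquad\<c_{22},\,c_{23},\,c_{12}+c_{13}>,
\]
according as it belongs to group 0, 1, or~2. Any two of these spaces intersect in zero. We can thus recover the three groups, and read off $\mathcal B_0,\mathcal B_1,\mathcal B_2$ from them.
\end{proof}

\section{Telling Schemes Apart}\label{sec:apart}

Ranks of factors are the standard invariants for distinguishing schemes, but they take too few values for our purpose. We use them only to locate the summands 1--4, and then compare the row and column spaces of these summands. Arguments of this kind have been used to find the symmetry groups of individual schemes \citep{burichenko}. Here one argument covers the entire family, because the relevant spaces do not depend on~$\chi$.

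\begin{proposition}\label{prop:rigid}
Let $K$ be any field, let $\chi,\chi'$ be choices, and let $g\in G$ map $S(\chi)$ to $S(\chi')$.
\begin{enumerate}
\item The permutation part of $g$ lies in a fixed subgroup of $S_3$ of order two.
\item If the permutation part is trivial, then $g$ is a triple of scalar matrices and $\chi=\chi'$.
\end{enumerate}
Consequently, every equivalence class contains $S(\chi)$ for at most two choices~$\chi$.
\end{proposition}

\begin{proof}
Since $g$ preserves ranks, Lemma~\ref{lem:recover} shows that it maps the summands 1--4 of $S(\chi)$ to those of $S(\chi')$, according to some permutation $\sigma$ of $\{1,2,3,4\}$. Write $E_{ij}=\<e_i,e_j>$ and $F=\<e_1,e_2+e_3>$. The row and column spaces of these summands are as follows.
\[
\begin{array}{c|cccc|c}
&\iota=1&\iota=2&\iota=3&\iota=4&\text{equal spaces}\\\hline
\row C_\iota&E_{13}&E_{12}&E_{12}&E_{23}&\{2,3\}\\
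\col A_\iota&E_{13}&E_{12}&E_{12}&E_{23}&\{2,3\}\\\hline
\row A_\iota&E_{13}&E_{12}&E_{23}&E_{23}&\{3,4\}\\
\col B_\iota&E_{13}&E_{12}&E_{23}&E_{23}&\{3,4\}\\\hline
\row B_\iota&E_{12}&E_{12}&E_{23}&E_{13}&\{1,2\}\\
\col C_\iota&F&E_{12}&E_{23}&F&\{1,4\}
\end{array}
\]
In each line, exactly two of the four spaces are equal. A triple $(U,V,W)$ applies the same invertible linear map to all spaces in a line, so it preserves these equalities. The group $S_3$ permutes the three blocks of the table by its natural action, possibly swapping the two lines within a block. The third block is the only one whose two lines have different entries in the last column. The permutation part of $g$ must therefore fix the third block, which proves the first claim.

Now let $g=(U,V,W)$ have trivial permutation part. Then $\sigma$ preserves each of the sets $\{2,3\}$, $\{3,4\}$, and $\{1,2\}$, so it is the identity. All three coordinate planes occur in each of the lines $\col A_\iota$, $\col B_\iota$, and $\row B_\iota$. Hence $U,V,W$ are diagonal, say with entries $u_i,v_j,w_k$.

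The summands 2, 3, 4 are the same in both schemes, so $g$ maps each of their factors to a multiple of itself. For $B_2$ and $B_3$, this means
\[
 \frac{v_1}{w_1}=\frac{v_1}{w_2}=\frac{v_2}{w_1}\qquad\text{and}\qquad\frac{v_2}{w_3}=\frac{v_3}{w_2}=\frac{v_3}{w_3}.
\]
Thus $V$ and $W$ are scalar matrices. Next, $A_2$ gives $u_1=u_2$ and $A_4$ gives $u_2=u_3$, so $U$ is scalar as well. It follows that $S(\chi)=S(\chi')$, and Lemma~\ref{lem:recover} gives $\chi=\chi'$.

Finally, suppose that $g'$ and $g''$ map $S(\chi)$ to $S(\chi')$ and $S(\chi'')$, with $\chi'\neq\chi\neq\chi''$. By the two claims, $g'$ and $g''$ have the same nontrivial permutation part. Then $g''(g')^{-1}$ has trivial permutation part, and so $\chi'=\chi''$.
\end{proof}

\section{Counting Solutions}\label{sec:counting}

We first count choices that lead to ternary schemes. For $\lambda,\mu\in\{-1,1\}$, all matrices in the table of Section~\ref{sec:deforming} have entries in $\{-1,0,1\}$. Within each of the three groups, the matrices $Z_r$ have pairwise disjoint supports. The exchange \eqref{eq:exchange} therefore keeps the scheme ternary provided that
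\begin{itemize}
\item the two factors of every $Q_s$ have entries in $\{-1,0,1\}$, and
\item the identities $P_r=\sum_s\nu_{rs}Q_s$ hold over $\set Z$, with all $\nu_{rs}\in\{-1,0,1\}$.
\end{itemize}
We call such a basis \emph{admissible}. It remains a basis over every field.

\begin{lemma}\label{lem:ternary}
The spaces $L_0$, $L_1$, and $L_2$ have at least $369$, $21$, and $13$ admissible bases, respectively, which are distinct over every field of characteristic different from~$2$.
\end{lemma}

\begin{proof}
For $L_1$ and $L_2$, consider the triples
\[
 \{P_1,\ P_2+\varepsilon P_1,\ P_3+\delta P_1\},\quad
 \{P_2,\ P_2+\varepsilon P_1,\ P_3+\delta P_1\},\quad
 \{P_3,\ P_2+\varepsilon P_1,\ P_3+\delta P_1\},
\]
with $\varepsilon,\delta\in\{-1,0,1\}$, where $\varepsilon\neq0$ in the second triple and $\delta\neq0$ in the third. In each case, $P_1,P_2,P_3$ are combinations of the three elements with coefficients in $\{-1,0,1\}$. For example, if $Q_1,Q_2,Q_3$ is the second triple, then
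\[
 P_1=\varepsilon(Q_2-Q_1),\qquad P_2=Q_1,\qquad P_3=Q_3-\delta\varepsilon(Q_2-Q_1).
\]
In $L_1$, the factors $A_{19}+\varepsilon A_{18}$ and $C_{20}+\delta C_{18}$ always have entries in $\{-1,0,1\}$. This gives $9+6+6=21$ admissible bases. In $L_2$, the same holds for $A_{22}+\varepsilon A_{21}$, and it holds for $B_{23}+\delta B_{21}$ if $\delta\in\{0,1\}$. This gives $6+4+3=13$ admissible bases.

For $L_0$, we use points $u\otimes v$ with $u,v$ in
\[
 \Lambda=\{e_1,\ e_2,\ e_1+e_2,\ e_1-e_2\}.
\]
They meet the first requirement, because $B_{14},B_{15}$ have disjoint supports and so do $C_{14},C_{16}$. By Cramer's rule, four such points meet the second requirement if their determinant is $\pm1$, and if replacing any one of them by any $e_i\otimes e_j$ gives a determinant in $\{-1,0,1\}$.

Write $[u,u']$ for the determinant of two vectors. For vectors in $\Lambda$, we have
\begin{equation}\label{eq:det}
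 \det(u\otimes v,\ u\otimes v',\ u'\otimes w,\ u''\otimes w')=\pm[u,u'][u,u''][v,v'][w,w'].
\end{equation}
Indeed, for $u=e_1$ the matrix is block triangular, and the general case follows by applying an element of $\SL_2(\set Z)$ to the first factors. Call a subset of $\Lambda$ \emph{good} if it does not contain both $e_1+e_2$ and $e_1-e_2$. There are five good pairs and two good triples, and $[u,u']=\pm1$ for every good pair. Also, $[u,e_i]\in\{-1,0,1\}$ for all $u\in\Lambda$. We use three kinds of bases.

(a) Take $\{u\otimes v,\ u\otimes v',\ u'\otimes w,\ u'\otimes w'\}$, where $\{u,u'\}$, $\{v,v'\}$, $\{w,w'\}$ are good pairs. By \eqref{eq:det}, the determinant is $\pm1$. If we replace one element, say the last, by $e_i\otimes e_j$, the determinant becomes $\pm[u,u'][u,e_i][v,v'][w,e_j]\in\{-1,0,1\}$. There are $5^3=125$ such bases.

(b) Exchanging the roles of the two factors in (a) gives 125 bases. Exactly $5^2=25$ of them also occur in~(a), namely those with only two distinct first factors and two distinct second factors.

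(c) Take $\{u_1\otimes v_1,\ u_1\otimes v_2,\ u_2\otimes v_1,\ u_3\otimes v_3\}$, where $(u_1,u_2,u_3)$ and $(v_1,v_2,v_3)$ are orderings of good triples. By \eqref{eq:det}, the determinant is $\pm1$. Every good triple contains $e_1$ and~$e_2$. After a replacement, the four first factors thus still lie in one good triple, and so do the four second factors. Two of the first factors then coincide, and \eqref{eq:det} gives a value in $\{-1,0,1\}$. The basis determines both orderings, so there are $12^2=144$ such bases. Each has three distinct first factors and three distinct second factors, so none occurs in (a) or~(b).

The total is $125+125-25+144=369$. In characteristic different from~2, the four vectors of $\Lambda$ are pairwise non-proportional and $-1,0,1$ are distinct. All the bases listed are therefore distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
The four pairs $(\lambda,\mu)\in\{-1,1\}^2$ and the bases of Lemma~\ref{lem:ternary} give
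\[
 4\cdot369\cdot21\cdot13=402\,948
\]
different choices with ternary schemes. By Proposition~\ref{prop:rigid}, they fall into at least $201\,474$ equivalence classes.
\end{proof}

Over a finite field, we can count all choices.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
In $L_1$ and in $L_2$, each of the two lines has $q$ points besides~$P_1$. Three points form a basis unless they lie on the same line. There are $q^2$ bases that contain $P_1$, and $2q\binom q2$ that do not, so $q^3$ in total.

In $L_0$, the points form a quadric surface in $\set P^3$ with $(q+1)^2$ points and $2(q+1)$ lines. Planes in $\set P^3$ correspond to nonzero bilinear forms on $K^2\times K^2$, up to scalars. The $(q+1)^2$ planes given by forms of rank one meet the surface in two lines, which have $2q+1$ points together. The other $q^3-q$ planes meet it in a smooth conic with $q+1$ points. Four dependent points either lie on one of the lines or span a unique plane. The number of bases is therefore
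\[
 N(q)=\binom{(q+1)^2}4-(q+1)^2\left(\binom{2q+1}4-2\binom{q+1}4\right)-(q^3+q+2)\binom{q+1}4.
\]
By Proposition~\ref{prop:rigid}, there are at least $\frac12(q-1)^2q^6N(q)$ equivalence classes. The claims follow from $N(q)=q^8/24+O(q^7)$ and $N(3)=1820-528-32=1260$.
\end{proof}

\section{Counting Parameters}\label{sec:parameters}

A choice has $2+8+3+3=16$ degrees of freedom. If we simply took the coordinates of the points as parameters, the coefficients $\nu_{rs}$ in \eqref{eq:exchange} would have determinants as denominators. We avoid this by moving the points in such a way that the determinants stay equal to~$\pm1$.

For $L_1$, we take
\[
 Q_1=P_1+t_9P_2,\qquad Q_2=P_2+t_{10}Q_1,\qquad Q_3=P_3+t_{11}P_1.
\]
These are points, and their determinant is~1. For $L_2$, we do the same with $t_{12},t_{13},t_{14}$.

For $L_0$, suppose that $Q_r=u_r\otimes v_r$ ($r=1,\dots,4$) have entries in a polynomial ring over $\set Z$, and that their determinant is $\pm1$. The dual basis then consists of bilinear forms $\varphi_1,\dots,\varphi_4$ with coefficients in the same ring. Fix $r$ and put
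\[
 u'=\varphi_r(e_1,v_r)\,e_2-\varphi_r(e_2,v_r)\,e_1.
\]
Then $\varphi_r(u',v_r)=0$, so $u'\otimes v_r$ is a combination of the $Q_s$ with $s\neq r$. Replacing $u_r$ by $u_r+tu'$, for a new variable~$t$, thus leaves the determinant unchanged. The vector $v_r$ can be moved in the same way. We start from the four tensors $e_i\otimes e_j$ and move each of the eight vectors once, in some fixed order, using the variables $t_1,\dots,t_8$.

Inserting these three bases into \eqref{eq:exchange} gives a scheme with coefficients in the ring $\set Z[\lambda^{\pm1},\mu^{\pm1},t_1,\dots,t_{14}]$. For $\omega\in(K^\times)^2\times K^{14}$, let $S_\omega\in\mathcal V$ be its specialization at~$\omega$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Consider the morphism
\[
 \theta\colon(K^\times)^2\times K^{14}\to(K^\times)^2\times(\set P^1)^{14}
\]
that records $\lambda$ and $\mu$, the directions of the eight vectors $u_r,v_r$, and the positions of the six points of $L_1$ and $L_2$ on their lines. Suppose that all but one of $t_1,\dots,t_{14}$ are zero. If the remaining variable $t$ is among $t_1,\dots,t_8$, then one vector $e_i$ is replaced by $e_i\pm te_{3-i}$, and nothing else changes. Otherwise, one point $P_r$ is replaced by $P_r+tP_s$ with $s\neq r$, and nothing else changes. Different variables affect different factors~$\set P^1$. Hence the differential of $\theta$ is invertible where $t_1=\dots=t_{14}=0$, in every characteristic.

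Let $\Omega$ be the open set on which the differential is invertible. It is nonempty, hence dense, and the restriction of $\theta$ to $\Omega$ has finite fibers. A choice determines $\theta(\omega)$ up to finitely many orderings of the points, so it arises from only finitely many $\omega\in\Omega$. By Proposition~\ref{prop:rigid}, an equivalence class arises from at most two choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
Consider the morphism
\[
 \Phi\colon\Omega\times\SL_3(K)^3\times(K^\times)^{46}\to\mathcal V
\]
that maps $(\omega,g,\rho)$ to the result of applying $g$ to $S_\omega$ and then rescaling the 23 summands by~$\rho$. Its domain is irreducible of dimension $16+24+46=86$, so it suffices to show that its fibers are finite.

Fix $(\omega,g,\rho)$, and suppose that $\Phi(\omega',g',\rho')=\Phi(\omega,g,\rho)$. Then $(g')^{-1}g$ maps the summands of $S_\omega$ to those of $S_{\omega'}$. By part~3, there are finitely many possibilities for~$\omega'$. By Proposition~\ref{prop:rigid}, $(g')^{-1}g$ is a triple of scalar matrices of determinant~1, which leaves finitely many possibilities for~$g'$. Finally, $\omega'$ and $g'$ determine $\rho'$, because all factors of all summands are nonzero.
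\end{proof}

\section{Concluding Remarks}

Our bounds leave the dimension problem of \cite{hks} open. We do not know whether $\mathcal V$ has dimension greater than~86, or even whether the closure of the image of $\Phi$ is a component of~$\mathcal V$. Half of our 16 parameters come from group~0, whose four summands form the tensor for multiplying a $2\times2$-matrix by a vector. Searching for schemes that contain two such groups could be a way to obtain larger families.

The restriction on the characteristic in the ternary count is needed for our construction. Many of our schemes differ only in signs and coincide modulo~2, so we do not improve the known counts over~$\set F_2$. On the other hand, we have only counted members of the family that are ternary in one particular coordinate system. Other members may become ternary after a change of basis, and Proposition~\ref{prop:rigid} would apply to them as it stands.

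\section*{Appendix}

\noindent
$\blacksquare$\quad The family printed in the appendix of \cite{hks} has at most 13 parameters modulo rescaling. This fact is used only for the comparison in the introduction.

We number the summands in the order in which they are printed there, and keep the coordinates and notation of that paper. The parameters are $x_1,\dots,x_{17}$, with $x_{i,j}=x_ix_j+1$ and
\[
 p_1=x_9x_{6,8}+x_6,\quad p_2=x_5x_{1,4}+x_1,\quad p_3=x_{16}x_{3,15}+x_3,\quad p_4=x_{13}x_{11,12}+x_{11}.
\]
Each of the triples $(x_1,x_4,x_5)$, $(x_6,x_8,x_9)$, $(x_3,x_{15},x_{16})$, $(x_{11},x_{12},x_{13})$ occurs in only two summands. Up to the order of the tensor factors, these two summands are
\[
 (\alpha X+\beta X')\otimes(\delta Y-\gamma Y')\otimes Z\qquad\text{and}\qquad(\gamma X+\delta X')\otimes(\alpha Y'-\beta Y)\otimes Z,
\]
with the following data.
\begin{itemize}
\item Summands 3 and 11: $(\alpha,\beta,\gamma,\delta)=(x_{4,5},p_2,x_4,x_{1,4})$, $Z=c_{31}$,\\
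$X=a_{11}+a_{21}+x_2a_{31}$, $X'=a_{13}+a_{23}+x_{17}a_{33}+x_{10}(x_2-x_{17})a_{31}$,\\
$Y=b_{13}-b_{12}$, $Y'=b_{33}-b_{32}$.
\item Summands 15 and 13: $(\alpha,\beta,\gamma,\delta)=(x_{6,8},x_8,p_1,x_{8,9})$, $Z=c_{32}-c_{31}$,\\
$X=a_{21}$, $X'=a_{23}$, $Y=b_{13}+x_7(b_{11}+b_{21}-b_{31})$, $Y'=b_{33}-b_{23}$.
\item Summands 8 and 22: $(\alpha,\beta,\gamma,\delta)=(x_{15,16},p_3,x_{15},x_{3,15})$, $Z=b_{22}-b_{23}$,\\
$X=a_{12}+a_{22}$, $X'=a_{32}$, $Y=c_{22}$, $Y'=c_{23}+x_{14}(c_{12}+c_{13})$.
\item Summands 20 and 19: $(\alpha,\beta,\gamma,\delta)=(x_{11,12},x_{12},p_4,x_{12,13})$, $Z=-a_{31}$,\\
$X=b_{11}+b_{31}$, $X'=b_{12}-b_{13}+x_{10}(b_{32}-b_{33})$, $Y=c_{11}-c_{13}$, $Y'=c_{33}-x_2c_{31}$.
\end{itemize}
In all four cases, $\alpha\delta-\beta\gamma=1$. The two ratios $(\alpha:\beta)$ and $(\gamma:\delta)$ therefore determine the quadruple up to replacing it by $(s\alpha,s\beta,s^{-1}\gamma,s^{-1}\delta)$, and this replacement changes neither summand. As tensors, the 23 summands thus depend only on eight ratios and on $x_2,x_7,x_{10},x_{14},x_{17}$. The points of $\mathcal V$ equivalent to a member of this family consequently form a set of dimension at most $13+24+46=83$.

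\end{document}
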